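# Dropout on the Learned Metric Can Cost Half the Margin

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distance metric learning can be regularized by erasing random entries of the metric during stochastic gradient descent (SGD). Qian, Hu, Jin, Pei and Zhu choose the dropout probabilities so that the expected update is that of a norm regularizer. We determine how far this equivalence extends to the learned metric, for the hinge loss on separable triplets with a constant step size and averaged iterates.

An explicit regularizer attains the maximum margin. Suitably tuned Frobenius or $L_p$ dropout comes arbitrarily close to guaranteeing half of it, before the final projection onto the positive semidefinite cone. We prove that one half cannot be improved. On an instance of polynomial size in dimension $d$, the long-run output of Frobenius dropout has at most $1/2+O(d^{-1/3})$ of the maximum margin for every step size and every dropout probability in $(0,1)$. On the same instance, SGD with small steps and no dropout is nearly optimal. Up to an additive error and for bounded step sizes, the factor two persists at every stopping horizon for a broad class of constant-intensity rules, including correlated and history-dependent ones. Finally, for each $q\le1/2$ there are four triplets on which structured dropout with parameter $q$ retains, in the long run, only an $O(\sqrt q)$ fraction of the Frobenius margin.

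**Keywords:** Distance Metric Learning, Dropout, Margin, Lower Bounds

## 1. INTRODUCTION

Distance metric learning (DML) looks for a Mahalanobis matrix under which each example is closer to its own class than to other classes. Usually many matrices satisfy the training constraints. A norm regularizer selects one that does so with a large margin.

Qian et al. [10] proposed to replace the regularizer by dropout on the matrix. At each step of SGD some entries are set to zero, and training continues from the result. Different dropout probabilities reproduce, in expectation, the shrinkage of the Frobenius norm, the $L_p$ norms, or structured norms that treat the diagonal separately. Their convergence theorem for this method bounds the training loss. It does not say whether dropout selects the solution that the regularizer would select.

It is natural to expect that it does, at least when steps are small, erasures are rare and many iterates are averaged. For least squares, the corresponding statement about random resets is exactly true [6]. We show that it fails for the hinge loss, and we find the exact size of the failure. All our results concern separable triplets, a constant step size and the averaged iterate.

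- **A guarantee of one half (Theorem 1).** Suitably tuned Frobenius, structured Frobenius or $L_p$ dropout nearly satisfies every constraint with at most about twice the optimal norm. This holds in the simulated norm, before projection onto the positive semidefinite (PSD) cone.
- **Dropout itself can cause the loss (Theorem 2).** On $O(d^3)$ triplets in dimension $d$, plain SGD with small steps finds almost the maximum margin. Adding Frobenius dropout leaves at most $1/2+O(d^{-1/3})$ of it in the long run, whatever the step size and the dropout probability in $(0,1)$.
- **Redesigning the probabilities does not help (Theorem 3).** Call a rule balanced if its intensity is constant in time and it erases large diagonal entries at a rate comparable to the shrinkage it applies elsewhere. Given bounds on the imbalance and the step size, one planar instance forces the factor two, up to an additive error, on all such rules at every horizon. The class includes every rule for the metric in [10].
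- **Structure can make the loss unbounded (Theorem 4).** On four triplets that depend on $q$, structured dropout keeps an $O(\sqrt q)$ fraction of the Frobenius margin in the long run, for every step size. The regularizer it simulates keeps all of it once the penalty is weak enough.

The three lower bounds hold both before and after the PSD projection.

Section 2 reviews earlier work. Section 3 states the results and explains the constructions. Section 4 concludes, and the appendix proves the theorems.

## 2. RELATED WORK

Triplet constraints with the hinge loss are standard in DML [14], and a single final PSD projection was used in [1]. Most analyses of dropout concern noise on the features, which leads to a modified training objective [4, 12]. Dropout on the metric is different because an erased entry stays erased until gradient steps rebuild it. A similar operation restores random weights to their pretrained values in test-time adaptation [13]. Jolakoski [6] shows that Poisson resetting of least-squares gradient flow has the ridge estimator as its stationary mean, and lists nonlinear dynamics and anisotropic resetting as open directions.

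Without dropout, hinge-loss SGD is the perceptron with margin. Its classical guarantee for small steps is half of the maximum Euclidean margin [7]. Panagiotakopoulos and Tsampouka [9] prove that deterministic weight shrinking raises this to any fraction below one. Our results show that shrinking only in expectation does not raise it.

Suggala et al. [11] show that gradient flow can miss the minimum-norm solution. Dauber et al. [3] prove, for SGD and very general regularizers, a gap whose size depends on the regularizer. These are the closest lower bounds we know, and they concern methods that have no regularization mechanism. We obtain the sharp constant for methods that do have one, and in Theorem 2 that mechanism creates the gap.

Several tools are borrowed. Theorem 1 uses the telescoping argument of [15], which [10] already applies to uniform masks. The potential in Theorem 2 is built from Huber's function [5] with a variable scale, as in [8]. The construction in Theorem 3 was guided by the known fact that planar convex gradient trajectories can wind around a minimizer [2].

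## 3. THE MARGIN OF DML USING DROPOUT

An instance is a list of $n$ triplets in $\mathbb R^d$, with repetitions allowed. A triplet $(\mathbf x_i,\mathbf x_j,\mathbf x_k)$ is represented by

$$B=(\mathbf x_i-\mathbf x_k)(\mathbf x_i-\mathbf x_k)^\top-(\mathbf x_i-\mathbf x_j)(\mathbf x_i-\mathbf x_j)^\top .$$

Every symmetric matrix with at most one positive and at most one negative eigenvalue arises in this way. If its spectral norm is at most one, the points can be taken in the unit ball. For triplet matrices $B_1,\dots,B_n$, let

$$f(M)=\frac1n\sum_i[1-\langle B_i,M\rangle]_+,\qquad m(M)=\min_i\langle B_i,M\rangle .$$

We assume separability: some symmetric $M$ has $m(M)\ge1$. Given a norm $R$, let $M_*$ minimize $R$ among such matrices, and put $R_*=R(M_*)$. The **margin** of $M$ is $\gamma_R(M)=m(M)/R(M)$, with $\gamma_R(0)=0$. Its maximum is $\gamma_R^*=1/R_*$. We omit the subscript for the Frobenius norm.

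Explicit regularization attains $\gamma_R^*$. If $\nu=[1-m(M)]_+$, then $m(M+\nu M_*)\ge 1$, so $R(M)\ge(1-\nu)R_*$, while $f(M)\ge\nu/n$. Hence all minimizers of $f+\lambda R$ and of $f+\lambda R^2$ have maximum margin when $\lambda>0$ is small enough.

Algorithm 1 covers both orders of operations used in [10].

> **Algorithm 1: SGD with dropout on the metric**
>
> 1. Set $M_0=I$.
> 2. For $t=1,\dots,T$:
>    - Draw $B$ uniformly from the list. Let $G_t=B$ if $\langle B,M_{t-1}\rangle<1$, and $G_t=0$ otherwise.
>    - Let $M'_t=M_{t-1}+\eta G_t$.
>    - Let $N_t=M_{t-1}$ (early mask) or $N_t=M'_t$ (late mask).
>    - Draw a symmetric $0/1$ mask $\delta_t$. Put $D_t=N_t-\delta_t\odot N_t$ and $M_t=M_t'-D_t$.
> 3. Form $\bar M=\frac1T\sum_{t=0}^{T-1}M_t$ and its PSD projection $\Pi(\bar M)$.

The rules of [10] erase the entries on and above the diagonal independently, with the following probabilities. All $L_p$ norms are entrywise.

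| Rule | Mask | $\Pr[\delta_{ij}=0]$ | Simulated norm |
|---|---|---|---|
| Frobenius, $0<q<1$ | early | $q$ | $\Vert M\Vert_F$ |
| Structured Frobenius, $0<q\le\frac12$ | early | $q$ if $i=j$, otherwise $2q^2$ | $R_q(M)$ |
| $L_p$, $1\le p<\infty$ | late | $\min\{1,\ q\lvert N_{ij}\rvert^{p-2}/\Vert N\Vert_p^{p-1}\}$ | $\Vert M\Vert_p$ |

Here $R_q(M)^2=\sum_iM_{ii}^2+2q\sum_{i\ne j}M_{ij}^2$. The structured $L_1$ rule of [10] uses the $L_1$ probabilities on the diagonal, and at most twice those probabilities elsewhere.

### 3.1 What Dropout Guarantees

**THEOREM 1.** *Take a separable instance and a rule from the table, with its norm $R$. Put*

$$H=\max_i\max\{\|B_i\|_F,R(B_i)\},\quad U=(1+\eta H^2/2)M_*,\quad r=R(U)+\eta H+qd^2 .$$

*Let $c=2r$ for the first two rules and $c=1$ for the $L_p$ rule. Then*

$$2\eta\,E f(\bar M)+cq\,\big(E R(\bar M)-2r\big)\le\|I-U\|_F^2/T. \tag{1}$$

*In particular, for every $\varepsilon\in(0,1)$, taking $q=\eta^{3/2}$, $\eta$ small enough and then $T$ large enough gives*

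$$E[1-m(\bar M)]_+\le\varepsilon,\qquad E R(\bar M)\le(2+\varepsilon)R_*, \tag{2}$$

*and hence $E[\gamma_R(\bar M)]_+\ge(1-\sqrt\varepsilon)^3\gamma_R^*/(2+\varepsilon)$.*

The proof is in Appendix A. The factor two appears because the erased part satisfies $\|D_t\|_F^2=\langle D_t,N_t\rangle$. Its second moment is therefore of the same order in $q$ as its mean, however small $q$ is.

### 3.2 Lower Bounds

#### 3.2.1 Frobenius norm

For the two Frobenius rules, the long-run output is a deterministic matrix.

**LEMMA 1.** *Under Frobenius or structured Frobenius dropout, the chain $M_t$ has a unique stationary law. This law has finite moments and is supported on the states reachable from $\eta B_1$. As $T\to\infty$, $\bar M$ converges almost surely to its mean, denoted $M_\infty$.*

PROOF. From any state, draw $B_1$ and erase everything. The new state is $0$ or $\eta B_1$. Draw $B_1$ again, and erase everything if $\eta\|B_1\|_F^2<1$ and nothing otherwise. The state is now $\eta B_1$. Thus the hitting time of $\eta B_1$ has a geometric tail, uniformly in the starting state. The norm grows by a bounded amount per step, so the claims follow from the renewal-reward theorem. □

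By Fatou's lemma, $M_\infty$ inherits (2). The next theorem shows that no tuning gives a better constant.

**THEOREM 2.** *Let $k$ be a sufficiently large power of two, and let $d=k^3+3$. There is a separable list of at most $2d^3$ triplets in the unit ball of $\mathbb R^d$ with the following properties.*

*(a) For every $\eta>0$ and every $q\in(0,1)$, Frobenius dropout has*

$$\gamma(M_\infty)\le\big(\tfrac12+O(1/k)\big)\gamma^* .$$

*The same holds for structured Frobenius dropout with every $q\in(0,\frac12]$.*

*(b) SGD without dropout converges almost surely. With probability tending to one as $\eta\to0$, its limit has margin at least $(1-O(1/k))\gamma^*$.*

*Both statements remain true if the limits are projected onto the PSD cone and $\gamma^*$ is replaced by the best margin of a PSD matrix. The implied constants are absolute.*

The proof is in Appendix B. The main constraints describe a thin cone whose apex is the optimum and whose axis points away from the origin. Let $\mu$ be the position along the axis, so that the apex is at $\mu=1$.

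On average, dropout pulls the iterate toward the origin by $q\mu$. Each erasure also knocks it sideways, and the gradient steps that return it to the cone push it outward. A potential function shows that this push is worth about $q\mu^2/(2(\mu-1))$. The two effects balance at $\mu=2$, independently of $q$. One further constraint does not benefit from the growth, so the margin is halved.

#### 3.2.2 $L_p$ norms and general rules

One might try to remove the loss by correlating the masks, biasing them, or letting them depend on the past and on the data. The following class allows all of these.

**Definition.** Let $\Lambda:[1,\infty)\to(0,\infty)$. A rule is **$\Lambda$-balanced** if for all $0<a\le b$ there is a number $\rho\in[0,1]$, independent of $t$, with the following property. Whenever all entries of $N_t$ have absolute value at most $b$, conditionally on everything that precedes the mask:

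- **(B1)** each diagonal entry of $N_t$ that is at least $a$ is erased with probability at least $\rho$;
- **(B2)** every entry satisfies $E|(D_t)_{ij}|\le\Lambda(b/a)\,\rho a$.

In dimension two, the rules of [10] are balanced with $\Lambda(s)=(4s)^p$ for all values of $q$, where $p=1$ suffices except for the $L_p$ rule. For the Frobenius rules take $\rho=q$. For the $L_p$ and structured $L_1$ rules take $\rho=\min\{1,q/b\}(a/4b)^{p-1}$, and use $E|(D_t)_{ij}|\le2\min\{b,q\}$. Plain SGD is the case $\rho=0$.

Write $E_{ij}$ for the matrix units. A norm on symmetric $2\times2$ matrices is **admissible** if $R(E_{11})=R(E_{22})$, and $R(M)\ge R(\mathrm{diag}(a,b))$ whenever $0\le a\le M_{11}$ and $0\le b\le M_{22}$. All norms in the table are admissible.

**THEOREM 3.** *Fix $\varepsilon>0$, $\eta_{\max}<\infty$ and $\Lambda$. There is a list of triplets in the unit ball of $\mathbb R^2$, with one PSD matrix $M_*$ that is optimal for all admissible norms, for which the following holds. For every $\Lambda$-balanced rule with early or late masks, every $0<\eta\le\eta_{\max}$, every $T\ge1$ and every admissible $R$,*

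$$E\left[m(\hat M)-\frac{R(\hat M)}{2R_*}\right]_+\le\varepsilon\qquad\text{for both }\hat M=\bar M\text{ and }\hat M=\Pi(\bar M).$$

The proof is in Appendix C. An output that nearly satisfies all constraints must therefore have expected norm nearly $2R_*$. So the constant in (2) is optimal for each norm in the table, even if another balanced rule is substituted. The theorem also covers the choice $q=1/T$ recommended in [10].

The instance steers the iterate along a semicircle around the optimum, from the origin to about twice the optimum. Weak dropout only restarts this trip. Strong dropout erases an entry that is needed by a rarely drawn triplet.

Theorem 3 has restrictions that Theorem 2 does not. It bounds the step size, it says nothing about outputs with $m(\hat M)\le\varepsilon$, and its $O(\varepsilon^{-3})$ distinct triplets have exponentially large multiplicities. In return, it applies to all horizons and to many more rules.

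#### 3.2.3 Structured regularizer

Theorem 1 measures structured dropout in the norm $R_q$, and converting to the Frobenius norm can cost a factor $\sqrt{2q}$. A loss of this order occurs even on instances where the structured regularizer loses nothing.

**THEOREM 4.** *For each $q\in(0,\frac12]$ there are four triplets in $\mathbb R^4$, with a PSD Frobenius optimum $M_*$, such that:*

*(a) the simulated objective $f+\frac q{2\eta}R_q^2$ has the unique minimizer $M_*$ whenever $\eta\ge4q$;*

*(b) for every $\eta>0$, structured Frobenius dropout with parameter $q$ satisfies*

$$\max\{\gamma(M_\infty),\gamma(\Pi(M_\infty))\}\le C\sqrt q\,\gamma^*,$$

*where $C$ is an absolute constant.*

The proof is in Appendix D. Each time a diagonal entry is erased, a small part of the repair goes into an off-diagonal entry. That entry is erased much less often, so it accumulates these contributions until it dominates the metric.

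## 4. CONCLUSION

Dropout on the metric matches a regularizer in the expectation of one step. For the hinge loss on separable triplets, this yields a factor-two approximation in the simulated norm before projection. The factor is optimal for Frobenius dropout under every tuning in the long run, and for all balanced rules in the sense of Theorem 3.

These are worst-case results about the margin. They do not conflict with the loss bounds or the experiments of [10], and they do not address dropout on the training data. It remains open whether a dropout intensity that changes over time can guarantee more than half of the margin.

## APPENDIX

Notation introduced in a proof is local to that proof. We say that $M$ *violates* $B$ if $\langle B,M\rangle<1$.

We twice use the following **rescaling**. If all triplet matrices are divided by $L$, then $M_t/L$ runs Algorithm 1 on the undivided matrices, with step size $\eta/L^2$ and initial point $I/L$. The quantities $m$ and $R/R_*$ agree in the two descriptions. The Frobenius rules are unchanged, and a $\Lambda$-balanced rule remains $\Lambda$-balanced.

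## A. PROOF OF THEOREM 1

Let $\ell_t$ be the hinge loss of the drawn triplet at $M_{t-1}$. Since $m(U)\ge1+\eta H^2/2$, a step with $G_t\ne0$ has

$$\|M'_t-U\|_F^2-\|M_{t-1}-U\|_F^2=2\eta\langle G_t,M_{t-1}-U\rangle+\eta^2\|G_t\|_F^2\le-2\eta\ell_t .$$

The inequality also holds when $G_t=0$. Put $U_t=U-(M'_t-N_t)$, so that $M'_t-U=N_t-U_t$. Using $\|D_t\|_F^2=\langle D_t,N_t\rangle$, we obtain

$$\|M_t-U\|_F^2-\|M_{t-1}-U\|_F^2\le-2\eta\ell_t-\langle D_t,N_t-2U_t\rangle . \tag{3}$$

We claim that, averaging over the mask only,

$$E_\delta\langle D_t,N_t-2U_t\rangle\ge cq\,\big(R(M_{t-1})-2r\big). \tag{4}$$

For the Frobenius rules, $R$ comes from an inner product $\langle\cdot,\cdot\rangle_R$. We have $N_t=M_{t-1}$ and $R(U_t)\le r$. The left side of (4) equals

$$q\langle N_t,N_t-2U_t\rangle_R\ge qR(N_t)\big(R(N_t)-2r\big)\ge2rq\big(R(N_t)-2r\big).$$

For the $L_p$ rule, $U_t=U$. Write $N=N_t$, and note that $R(N)\ge R(M_{t-1})-\eta H$. This settles the case $N=0$. Otherwise put $g_{ij}=(|N_{ij}|/R(N))^{p-1}\in[0,1]$. The matrix $V=E_\delta D_t$ has entries $\mathrm{sign}(N_{ij})\min\{|N_{ij}|,qg_{ij}\}$. Hölder's inequality gives $\langle V,U\rangle\le qR(U)$. Also $\sum g_{ij}|N_{ij}|=R(N)$, and an entry with $|N_{ij}|<qg_{ij}$ has $qg_{ij}|N_{ij}|\le q^2$. Hence $\langle V,N\rangle\ge qR(N)-q^2d^2$, and (4) follows.

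Insert (4) into (3), sum over $t$, and use the convexity of $f$ and $R$. This proves (1).

Now let $q=\eta^{3/2}$ and $\eta\to0$. For each rule, $H$ and $R_*$ stay bounded and $R_*=\Omega(\sqrt q)$. Thus $r/R_*\to1$ and $q/\eta\to0$. Since $[1-m]_+\le nf$, (1) gives (2) for large $T$.

Finally, the event $A=\{m(\bar M)\ge1-\sqrt\varepsilon\}$ has probability at least $1-\sqrt\varepsilon$. By Cauchy–Schwarz, $E[1_A/R(\bar M)]\ge\Pr[A]^2/ER(\bar M)$, which gives the margin bound. □

## B. PROOF OF THEOREM 2

### B.1 The instance

Put $J=k^3$ and $K=k^2$. Let $h_0,\dots,h_{J-1}$ be an orthonormal Hadamard basis of $\mathbb R^J$. All entries are $\pm J^{-1/2}$, and those of $h_0$ are positive. For $x\in\mathbb R^J$, write $\mu=\langle h_0,x\rangle$ and $y_i=\langle h_i,x\rangle$ for $1\le i<J$.

For $\xi=(x,w,g)\in\mathbb R^J\times\mathbb R\times\mathbb R$, define

$$\mathcal E(\xi)=\frac1{\sqrt2}\begin{pmatrix}0&\xi^\top\\ \xi&0\end{pmatrix}.$$

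The map $\mathcal E$ is an isometry. The nonzero eigenvalues of $\mathcal E(\xi)$ are $\pm\|\xi\|/\sqrt2$, so it is a triplet matrix. The instance consists of the matrices $\mathcal E(a)$ for:

- the *main* vectors $a=(h_0\pm Kh_i,0,0)$, $1\le i<J$, each repeated $k^6$ times;
- the vectors $a=(0,K,0)$ and $a=(0,0,K^3)$, once each.

Thus $J\le n\le2k^9$. The constraints on $\xi$ are

$$\mu-1\ge K|y_i|\ \ (1\le i<J),\qquad Kw\ge1,\qquad K^3g\ge1 .$$

The optimum is $\mathcal E(u)$ with $u=(h_0,K^{-1},K^{-3})$, and $\gamma^*=1-O(k^{-4})$.

We rescale with $L=k^9$, which puts the data in the unit ball. In the analysis we keep the matrices above and start from $I/L$.

**Projection.** The spectral decomposition gives

$$\langle\mathcal E(a),\Pi\mathcal E(\xi)\rangle=\langle a,\xi\rangle/2,\qquad \|\Pi\mathcal E(\xi)\|_F=\|\xi\|/\sqrt2 .$$

So projection divides the margin of $\mathcal E(\xi)$ by $\sqrt2$. Now take any PSD matrix with corner entry $c$, off-diagonal block $\xi/\sqrt2$ and lower block $Q$. It satisfies $cQ\succeq\xi\xi^\top/2$, so its squared norm is at least $\|\xi\|^2+2c\|Q\|_F\ge2\|\xi\|^2$. The best PSD margin is therefore $\gamma^*/\sqrt2$. For matrices of the form $\mathcal E(\xi)$, the ratio to the best margin is the same before and after projection.

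### B.2 Part (a): reduction to small steps and rare erasures

By Lemma 1, the stationary matrix is $\mathcal E(\xi)$ with $w,g\ge0$. All expectations in B.2 and B.3 are stationary. Each coordinate of $\xi$ is erased independently with probability $q$. Structured dropout only replaces $q$ by $2q^2$, so it needs no separate treatment.

We have $m(M_\infty)\le K\,Ew$ and $\|M_\infty\|_F\ge\max\{E\mu,Eg\}$. It suffices to prove

$$K\,Ew\le\big(\tfrac12+O(1/k)\big)\max\{E\mu,Eg\}. \tag{5}$$

**Large steps: $\eta K^2\ge1/k$.** Let $p_w=\Pr[w>0]$ and $p_g=\Pr[g>0]$. Considering one step gives

$$p_w\le\tfrac1n+(1-\tfrac1n)(1-q)p_w,\qquad p_g\ge(1-q)p_g+\tfrac1n(1-p_g).$$

Hence $p_w\le1/\max\{1,nq\}\le2/(1+nq)\le2p_g$. We always have $w\le1/K+\eta K\le\eta K(1+k)$, and $g>0$ implies $g\ge\eta K^3$. Thus $K\,Ew\le2(1+k)k^{-2}Eg$, which proves (5).

**Small steps: $\eta K^2<1/k$.** Let $\alpha$ be the probability that a step draws a violated main triplet. Stationarity of $\mu$ and $w$ gives

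$$q\,E\mu=\eta\alpha,\qquad q\,Ew\le\eta K/n .$$

If $\alpha\ge2K^2/n$, then (5) follows.

Assume from now on that $\alpha<2K^2/n$. Let $F$ be the event that $x$ satisfies all main constraints. Each main triplet has frequency $k^6/n$, so $\Pr[F^c]\le2/k^2$.

The derivation of (3) applies to the block $x$ alone, with comparator $(1+\eta(1+K^2)/2)h_0$. In that case $\|U_t\|\le2$. Stationarity gives $E\|x\|^2\le4E\|x\|$, and so $E\|x\|^2\le16$. By Cauchy–Schwarz,

$$E[\|x\|1_{F^c}]=O(1/k). \tag{6}$$

Since $\mu\ge1$ on $F$, it follows that $E\mu\ge1/2$. Therefore $q\le2\eta\alpha\le4/(kn)$, and $(1-q)^J=1-O(1/k)$.

Here $Kw\le1+1/k$. To prove (5), it remains to show that $E\mu\ge2-O(1/k)$.

### B.3 Part (a): the outward push

For real $z$ and $\omega$, define

$$\phi(z,\omega)=\inf_{\sigma>0,\ \sigma\ge\omega}\Big(\frac{z^2}{2\sigma}+\frac\sigma2\Big)=\begin{cases}\dfrac{z^2}{2\omega}+\dfrac\omega2,&|z|<\omega,\\[4pt] |z|,&|z|\ge\omega.\end{cases}$$

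This function is jointly convex, since it is a partial infimum of a convex function over a convex set. It is $1$-Lipschitz in $z$. In $\omega$ it is nondecreasing and $\frac12$-Lipschitz. Put

$$\omega=\frac{(1+3/k)\mu-1}K,\qquad\Psi(x)=\mu+\frac1K\sum_{i=1}^{J-1}\phi(y_i,\omega).$$

Then $\Psi$ is convex, with Lipschitz constant at most $1+\sqrt J/K+J/K^2\le2$.

Adding $\eta(h_0\pm Kh_i)$ to any point raises $\mu$ by $\eta$, raises $\omega$, and changes one $y_i$ by $\eta K$. So it cannot decrease $\Psi$. By stationarity,

$$E\big[\Psi(\delta\odot x)-\Psi(x)\big]\le0. \tag{7}$$

We now bound the effect of the mask from below. Outside $F$ we use only Jensen's inequality:

$$E_\delta\Psi(\delta\odot x)-\Psi(x)\ge\Psi((1-q)x)-\Psi(x)\ge-2q\|x\|. \tag{8}$$

Fix $x$ in $F$. Then $\mu\ge1$ and

$$|y_i|\le(\mu-1)/K=\omega-3\mu/J . \tag{9}$$

So $\Psi$ is smooth near $x$, and $\langle\nabla\Psi(x),x\rangle\le(1+2J/K^2)\mu=(1+2/k)\mu$. Let

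$$\Delta(x')=\Psi(x')-\Psi(x)-\langle\nabla\Psi(x),x'-x\rangle\ge0 .$$

In $E_\delta\Delta(\delta\odot x)$, keep only the masks that erase exactly one coordinate. This gives

$$E_\delta\Psi(\delta\odot x)-\Psi(x)\ge-q(1+2/k)\mu+q(1-q)^J\sum_j\Delta(x-x_je_j). \tag{10}$$

Call $j$ *small* if $|x_j|\le2\mu/\sqrt J$. Every other coordinate has $|x_j|\le2|x_j-\mu/\sqrt J|$. The squares of those coordinates therefore sum to at most $4\|y\|^2\le4\mu^2/k$. Since $\|x\|\ge\mu$,

$$\sum_{j\text{ small}}x_j^2\ge(1-4/k)\mu^2 . \tag{11}$$

Erase a small coordinate $j$, and denote the new values by $y'$ and $\omega'$. Then

$$|y_i'-y_i|=\frac{|x_j|}{\sqrt J}\le\frac{2\mu}J,\qquad|\omega'-\omega|\le\frac{2|x_j|}{K\sqrt J}\le\frac{4\mu}{KJ}.$$

By (9), $|y'_i|<\omega'$ for all $i$. The first formula for $\phi$ therefore applies at both points, and direct expansion gives

$$\Delta(x-x_je_j)=\frac{\big\|(y'-y)-(\omega'-\omega)\,y/\omega\big\|^2}{2K\omega'} .$$

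We have $\|y'-y\|=|x_j|\sqrt{1-1/J}$. Since $\|y\|/\omega\le\sqrt J$, the second vector in the numerator has norm at most $2|x_j|/K$. Also $K\omega'\le\beta\mu-1$, where $\beta=1+4/k$. Together with (10) and (11), this shows that on $F$,

$$\frac{E_\delta\Psi(\delta\odot x)-\Psi(x)}q\ge\big(1-O(1/k)\big)\frac{\mu^2}{2(\beta\mu-1)}-(1+2/k)\mu . \tag{12}$$

Let $\nu=E[\mu\mid F]\ge1$. The function $\mu^2/(\beta\mu-1)$ is convex on $[1,\infty)$. Combining (6), (7), (8) and (12) with Jensen's inequality gives

$$\frac{\nu^2}{2(\beta\nu-1)}\le\big(1+O(1/k)\big)\nu .$$

Rearranging yields $\nu\ge2-O(1/k)$. By (6), $E\mu\ge2-O(1/k)$. This proves (5) and part (a).

### B.4 Part (b)

Without dropout, $M_t=I/L+\mathcal E(\xi_t)$ with $\xi_0=0$. Take $\eta K^2<1/k$. By (3) for the block $x$, we have $\mu_t\le\|x_t\|\le4$. Each main update adds $\eta$ to $\mu$, so there are at most $4/\eta$ of them. The other two triplets also cause finitely many updates. Hence $\xi_t$ almost surely stops at a point $\xi_\infty$ that satisfies all constraints.

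An update along $h_0+\sigma Kh_i$, with $\sigma=\pm1$, changes $\|y\|^2$ by $2\eta K\sigma y_i+\eta^2K^2$. If this triplet is violated and $\sigma y_i>0$, then the equally frequent triplet with sign $-\sigma$ is also violated. The linear terms thus have nonpositive conditional mean, and $E\|y_\infty\|^2\le4\eta K^2$.

The last main update was made on a violated triplet, so

$$1\le\mu_\infty\le1+\eta+K(\|y_\infty\|+\eta K).$$

The coordinates $w$ and $g$ exceed their thresholds by at most one step. Therefore $\xi_\infty\to u$ in probability as $\eta\to0$.

Finally, $\Pi$ is $1$-Lipschitz, every triplet matrix has norm at most $K^3$, and $K^3\|I/L\|_F=O(1/k)$. So the term $I/L$ changes $m$ and the norm by $O(1/k)$, before or after projection. □

## C. PROOF OF THEOREM 3

### C.1 The instance

Let $\kappa\le\min\{1/10,\varepsilon/6\}$ be the reciprocal of an integer. Use the orthonormal coordinates $(x,y,w)=(M_{11},\sqrt2M_{12},M_{22})$.

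The *main* triplets are $(1,s,0)$, where the slope $s$ ranges over the multiples of $\kappa/4$ in $[-1/\kappa,\,4/\kappa^2]$. Their matrices have nonpositive determinant, so they are triplet matrices. Each slope is repeated $40/\kappa^3$ times as often as the next smaller one. We add the *rare* triplet $(0,0,1/\kappa)$, with a frequency $\pi\le1/2$ fixed in C.4.

The letter $C$ denotes constants that depend only on $\kappa$ and $\Lambda$, and not on $\pi$. Each main triplet has frequency at least $1/C$.

The constraints force $x\ge1$ and $w\ge\kappa$, and $M_*=\mathrm{diag}(1,\kappa)$ satisfies all of them. It is therefore optimal for every admissible norm. For any $M$ with $x,w\ge0$,

$$m(M)\le w/\kappa,\qquad R(M)/R_*\ge x/(1+\kappa). \tag{13}$$

By rescaling with a large $L$, we may assume that $M_0=cI$ with $0<c\le\kappa^2$, and that $\eta\le\eta_0$. The threshold $\eta_0\le\kappa^3$ is also fixed in C.4.

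All $M_t$ and $M'_t$ lie in the box

$$0\le x\le22/\kappa^3,\qquad|y|\le5/\kappa,\qquad0\le w\le\kappa+\kappa^2 .$$

To see this, note that masks only replace entries by zero, and gradient steps never decrease $x$ or $w$. A step with slope $s\ne0$ requires $sy<1$. It therefore moves $y$ upward only when $y<4/\kappa$, and downward only when $y>-4/\kappa$, each time by at most $4\kappa$. Next, $x$ grows only when $x<1+|sy|\le1+20/\kappa^3$. Finally, $w$ grows only when $w<\kappa$.

Take $\rho$ from the definition of balance with $a=\kappa^2$ and $b=22/\kappa^3$. Then $E_\delta\|D_t\|_F\le C\rho$. Put $\theta=\rho+1/T$, and note that

$$\sum_{j=0}^{T-1}(1-\rho)^j\le2/\theta . \tag{14}$$

### C.2 Two estimates

By (B1), for either order of the mask,

$$E[w_t-\kappa^2]_+\le(1-\rho)E[w_{t-1}-\kappa^2]_++\pi\eta/\kappa .$$

Since $w_0\le\kappa^2$, (14) gives

$$E\bar w/\kappa\le\kappa+\frac{2\pi\eta}{\kappa^2\theta}. \tag{15}$$

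Let $A_t$ be the event that $M_t$ violates a main triplet, and let $\alpha=\frac1T\sum_{t<T}\Pr[A_t]$. Each main update adds $\eta$ to $x$. The masks remove at most $C\rho$ from $x$ per step in expectation, and $x_T\le b$. Hence $\eta T\alpha/C\le b+C\rho T$, that is,

$$\alpha\le C\theta/\eta . \tag{16}$$

### C.3 The potential

Write $z=x-1$ and $r=\sqrt{z^2+[y]_+^2}$. Define

$$\Phi_1=r+\kappa z+\kappa^2y/4,\qquad\Phi_2=(1+3\kappa)z,$$

$$h(u)=[1-3\kappa-u]_+^2,\qquad V=\min\{h(\Phi_1),h(\Phi_2)\}.$$

The function $\Phi_1$ is convex. On the box, $V$ is bounded by $C$ and is $C$-Lipschitz. We need three further properties.

**(i) $V=0$ when $x=0$, and $V(M_0)=0$.** If $x=0$, then $\Phi_1\ge1-\kappa-5\kappa/4$. Also $\Phi_1(M_0)=(1-c)(1-\kappa)\ge1-2\kappa$.

**(ii) If no main triplet is violated, then $V=h(\Phi_2)$ and $[2-x]_+\le6\kappa+\sqrt V$.** The slopes $0$ and $-1/\kappa$ give $z\ge0$ and $y\le\kappa z$. Thus $\Phi_1\le(1+2\kappa+\kappa^3/4)z\le\Phi_2$. For $z\le1$, we then have $\sqrt V\ge1-6\kappa-z$.

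**(iii) $E[V(M'_t)\mid M_{t-1}]\le V(M_{t-1})+C\eta^2$.** This is trivial if no main triplet is violated. Otherwise let $s$ be the largest violated slope. Consider the subgradient

$$v=\big(z/r+\kappa,\ [y]_+/r+\kappa^2/4,\ 0\big)$$

of $\Phi_1$, where the fractions with denominator $r$ are read as zero if $r=0$. Then

$$\langle v,(1,s,0)\rangle=\frac{z+s[y]_+}r+\kappa+\frac{\kappa^2s}4 .$$

If $s=4/\kappa^2$, the first term is at least $-1$ and the last equals $1$.

If $s$ is smaller, the next slope is not violated, so $z+sy<0\le z+(s+\kappa/4)y$. Hence $y>0$, and the first term is at least $-\kappa y/(4r)\ge-\kappa/4$. The last term is also at least $-\kappa/4$.

In both cases $\langle v,(1,s,0)\rangle\ge\kappa/2$. Every other main triplet has inner product at least $-10/\kappa^2$ with $v$. The total frequency of the smaller slopes is at most $\kappa^3/20$ times that of $s$. Therefore $E\langle v,G_t\rangle\ge0$.

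By convexity, the gradient step does not decrease $\Phi_1$ in conditional expectation. It never decreases $\Phi_2$, and it changes both by at most $C\eta$. Since $h'\le0$ and $h(u+e)\le h(u)+h'(u)e+e^2$, each $h(\Phi_j)$ increases by at most $C\eta^2$ in conditional expectation. This proves (iii).

We now follow a full step.

- **Outside $A_{t-1}$**, the gradient step leaves $x\ge1$ and $y$ unchanged. With probability at least $\rho$, the entry $x$ is erased, and $V$ becomes zero by (i). Otherwise $\Phi_2$ is unchanged, so $V$ does not increase, by (ii).
- **On $A_{t-1}$**, (iii) and the bound $E_\delta\|D_t\|_F\le C\rho$ show that $V$ increases by at most $C(\eta^2+\rho)$ in expectation.

Since $V$ is bounded, the two cases give

$$EV(M_t)\le(1-\rho)EV(M_{t-1})+C(\eta^2+\rho)\Pr[A_{t-1}].$$

Using $V(M_0)=0$, (14) and (16), we get

$$\frac1T\sum_{t<T}EV(M_t)\le\frac{C(\eta^2+\rho)\alpha}\theta\le C(\eta+\theta/\eta).$$

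By (ii), $[2-x_t]_+\le6\kappa+\sqrt{V(M_t)}+2\cdot1_{A_t}$. Averaging over $t$ yields

$$E[2-\bar x]_+\le6\kappa+C\sqrt{\eta+\theta/\eta}+C\theta/\eta . \tag{17}$$

### C.4 Choice of constants

Choose $\eta_0,\zeta>0$, depending only on $\kappa$ and $\Lambda$, so that the right side of (17) is at most $7\kappa$ whenever $\eta\le\eta_0$ and $\theta\le\zeta\eta$. Then repeat the list of main triplets often enough that $\pi\le\min\{1/2,\kappa^3\zeta/2\}$.

If $\theta>\zeta\eta$, then (13) and (15) give $E[m(\bar M)]_+\le2\kappa$.

If $\theta\le\zeta\eta$, then (13) gives

$$m(\bar M)-\frac{R(\bar M)}{2R_*}\le1+\kappa-\frac{\bar x}{2(1+\kappa)}\le2\kappa+\frac12[2-\bar x]_+ .$$

The last expression has mean at most $6\kappa\le\varepsilon$. This proves the theorem for $\bar M$.

It remains to consider outcomes with $\hat M=\Pi(\bar M)\ne\bar M$. Such an $\hat M$ is PSD and singular, so $\hat x\hat w=\hat y^2/2$. If $m(\hat M)>0$, the slopes $0$ and $\pm1/\kappa$ give $\hat x>0$ and $|\hat y|\le\kappa\hat x$. Then (13) yields

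$$m(\hat M)\le\hat w/\kappa\le\kappa\hat x/2\le R(\hat M)/(2R_*).$$

These outcomes contribute zero to the expectation. □

## D. PROOF OF THEOREM 4

Put $s=\sqrt q$, and take

$$B_1=E_{11},\quad B_2=E_{11}+\frac s{\sqrt2}(E_{12}+E_{21}),\quad B_3=E_{33},\quad B_4=E_{44}/s .$$

Write $(x,y,w,g)=(M_{11},\sqrt2M_{12},M_{33},M_{44})$. The constraints are $x\ge1$, $x+sy\ge1$, $w\ge1$ and $g\ge s$. Hence $M_*=\mathrm{diag}(1,0,1,s)$ and $\gamma^*\ge1/2$.

**Part (a).** All four constraints are tight at $M_*$. The gradient of the penalty there is

$$\frac q\eta M_*=\frac14\sum_i\alpha_iB_i,\qquad\alpha=\frac{4q}\eta\,(1,0,1,q).$$

If $\eta\ge4q$, all $\alpha_i$ lie in $[0,1]$, so zero is a subgradient of the objective. The objective is strictly convex, so $M_*$ is its unique minimizer.

**Part (b).** We use the stationary law from Lemma 1. Under it, $x,y,w,g\ge0$ and all other entries vanish. Thus $M_\infty$ is block diagonal. Projection preserves its last two diagonal entries, and its first block has an eigenvalue at least $Ey/\sqrt2$. Both margins in the theorem are therefore at most

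$$\frac{Ew}{\max\{Ey/\sqrt2,\ Eg\}} . \tag{18}$$

Suppose that $\eta\ge1$. Then $w\in\{0,\eta\}$ and $g\in\{0,\eta/s\}$. The indicators of $w>0$ and $g>0$ have the same transition probabilities, so $Ew=s\,Eg$. Hence (18) is at most $s$.

Suppose that $\eta<1$, and put $\tau=\eta/q$. Since $w\le2$ and $q\,Ew\le\eta/4$, we have $Ew\le2\min\{1,\tau\}$.

Let $A=\{x+sy<1\}$, $Y=\{sy<1/2\}$ and $\psi=[1-x-sy]_+$. In one step, $\psi$ can decrease only from a state in $A$, and then by at most $2\eta$. From a state in $Y\setminus A$, with probability $q/2$ the entry $x$ is erased while $B_3$ or $B_4$ is drawn. In that event $\psi$ rises from zero to at least $1/2$. Stationarity gives $\frac q4\Pr[Y\setminus A]\le2\eta\Pr[A]$, and so

$$\Pr[A]\ge\frac{\Pr[Y]}{1+8\tau}.$$

Stationarity of $y$ gives $2q^2Ey=\eta s\Pr[A]/4$. Therefore

$$Ey=\frac{\tau\Pr[A]}{8s}\ge\frac{\min\{1,\tau\}\Pr[Y]}{72s}.$$

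Also $Ey\ge(1-\Pr[Y])/(2s)$, by the definition of $Y$. Using the first bound when $\Pr[Y]\ge1/2$ and the second otherwise, we get $Ey\ge\min\{1,\tau\}/(144s)$. Thus (18) is at most $288\sqrt{2q}$. □
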